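# Exact Clustering of Square Matrix Normal Data from Two Observations per Cluster at Nearly Optimal Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix normal mixtures are used to cluster images when the dimension is high and observations are few. Their existing guarantees rest on estimating the parameters, which requires large clusters. We show that estimation can be skipped. For $n$ independent $p\times p$ matrix normal observations, a greedy rule applied to $\log|\det(X_i-X_k)|$ recovers the partition with probability at least $1-\alpha$, provided that every cluster has at least two members and $\Delta\ge Cp\log(np/\alpha)$. Here $C$ is an absolute constant, and $\Delta$ is the smallest expected loss of log-likelihood per observation caused by merging two clusters with equal weights. The number of clusters, the means and the cluster-specific covariances are unknown and otherwise unrestricted. Conversely, for $n\ge5$, worst-case success probability $1/2$ requires separation at least $p\log\{(n-1)/4\}$, so the order is optimal whenever $p$ is at most polynomial in $n$. If all clusters are pairs, $p\to\infty$ and $\log p=o(\log n)$, the threshold is sharp at $p\log n$. For $p\times q$ matrices with $p\ge q$, the smallest cluster size at which sufficient separation makes the worst-case error arbitrarily small is $\lceil p/q\rceil+1$.

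**Keywords:** clustering; matrix normal distribution; exact recovery; minimax separation; random determinant; operator capacity

## 1. Introduction

A matrix normal mixture gives each cluster a mean matrix, a row covariance and a column covariance [1]. For $p\times p$ images this is about $2p^2$ parameters per cluster. To cope with small samples, Ref. [2] penalizes the means, and Ref. [3] also penalizes both precision matrices. Ref. [3] reports good clustering with ten images per class, although its theory keeps the dimension fixed and lets the sample size grow. This raises a basic question: how few images per cluster are enough, and how different must the clusters then be?

Other theory does not settle this question. Ref. [4] obtains minimax rates for tensor normal mixtures with a common covariance and a sparse discriminant. Ref. [5] allows cluster-specific covariances and proves local convergence of an EM-type algorithm for low-rank means. For vectors with unknown covariances, Refs. [6,7] obtain optimal error rates when the sample size exceeds the dimension. For many small clusters, a setting known to be difficult [8], Ref. [9] finds the optimal separation under a common spherical covariance. For a single matrix normal population, Ref. [10] determines when the maximum likelihood estimator exists, and Refs. [11,12] bound its error without eigenvalue conditions.

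These estimation results cannot be applied to a cluster of two square matrices. For that cluster, every row covariance $U$ maximizes the likelihood when paired with $V=(X_1-X_2)^TU^{-1}(X_1-X_2)/(4p)$.

We use a dissimilarity instead. Ref. [3] objects that Euclidean methods ignore the row and column covariances and are not affine invariant. The quantity $\log|\det(X_i-X_k)|$ has neither defect. An invertible transformation $X\mapsto AXB+M$ of the data shifts all its values by the same constant, and we show that it responds to differences in means and in covariances. Our contributions are the following.

1. For square matrices, two observations per cluster suffice at separation of order $p\log(np)$, for any number of clusters. No sparsity, eigenvalue bound or initial value is needed. The result extends to covariances that are sums of a bounded number of Kronecker products of positive semidefinite matrices.

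2. When clusters of size two are allowed, separation of order $p\log n$ is necessary in the worst case. The two bounds match when $p$ is at most polynomial in $n$. Order $p$ remains necessary with zero means and extremely sparse precision matrices, so those sparsity assumptions can save at most a logarithmic factor.

3. For square matrix normal clusters that are all pairs, with $p\to\infty$ and $\log p=o(\log n)$, the threshold is $(1+o(1))p\log n$. Minimum-weight matching attains it.

4. For $p\times q$ matrix normal data with $p\ge q$, the minimum workable cluster size is exactly $\lceil p/q\rceil+1$.

The main tool compares the determinant of a Gaussian matrix with the operator capacity of Gurvits [13]. Gaussian determinants were used to estimate permanents in Refs. [14,15]. Our second-moment bound adapts the expansion of low-rank permanents in Ref. [16] and parallels the scaling bounds of Ref. [17]. The lower-tail bound, which permits an arbitrary mean, appears to be new.

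Section 2 gives the model, the algorithm and the theorems. Section 3 evaluates the separation in three scenarios, and Section 4 states what remains open. Appendix A compares the guarantees, and Appendices B and C contain the proofs.

## 2. Method

### 2.1. Matrix Normal Clustering Model

#### 2.1.1. Definition of the Model

Let $X_1,\dots,X_n$ be independent $p\times q$ matrices. Transposing if necessary, we take $p\ge q$ and put
$$r=\lceil p/q\rceil .$$
Observation $i$ has an unknown label $z_i\in\{1,\dots,G\}$ and law $F_{z_i}$. The labels are fixed; in a mixture, our results apply conditionally on them. Under $F_j$,
$$\operatorname{vec}(X)\sim N_{pq}(\operatorname{vec}(M_j),\Sigma_j),\qquad \Sigma_j=\sum_{l=1}^mV_{jl}\otimes U_{jl},\tag{1}$$
where the factors are positive semidefinite and $\Sigma_j$ is nonsingular. The case $m=1$ is the matrix normal law $N_{p,q}(M_j,U_j,V_j)$, with density $f(X\mid M_j,U_j,V_j)$. Throughout, we assume:

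**(A)** Either $m=1$, or $q$ divides $p$.

The goal is to recover the partition defined by the labels, without knowing $G$.

#### 2.1.2. Separation

For a law $F$, let $\ell(F)=\inf_{M,U,V}\mathbb E_F[-\log f(X\mid M,U,V)]$. Define
$$\Delta_{jk}=\ell(\tfrac12F_j+\tfrac12F_k)-\tfrac12\ell(F_j)-\tfrac12\ell(F_k),\qquad \Delta=\min_{j\ne k}\Delta_{jk},\tag{2}$$
with $\Delta=\infty$ if $G=1$. Thus $\Delta_{jk}$ is the expected log-likelihood lost per observation by fitting one matrix normal law to both clusters.

For $m=1$, it equals $\inf_Q\frac12\{\mathrm{KL}(F_j\|Q)+\mathrm{KL}(F_k\|Q)\}$ over matrix normal $Q$, a restricted form of the information radius [18]. Write $\delta=M_j-M_k$. Allowing all Gaussian $Q$ gives, for $m=1$,
$$\Delta_{jk}\ge\tfrac12\log\det\Big\{\frac{\Sigma_j+\Sigma_k}{2}+\frac{\operatorname{vec}(\delta)\operatorname{vec}(\delta)^T}{4}\Big\}-\tfrac14\log\det(\Sigma_j\Sigma_k).\tag{3}$$
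In particular, distinct matrix normal laws have positive separation.

Let $\mathcal P$ be the set of positive definite $p\times p$ matrices with determinant one. Put $S_j(P)=\mathbb E_{F_j}[(X-M_j)^TP(X-M_j)]$. Taking $U=P^{-1}$ and optimizing over $M$ and $V$ gives, for every $m$,
$$\frac2p\Delta_{jk}=\inf_{P\in\mathcal P}\log\det\Big\{\frac{S_j(P)+S_k(P)}2+\frac{\delta^TP\delta}4\Big\}-\frac12\inf_{P\in\mathcal P}\log\det S_j(P)-\frac12\inf_{P\in\mathcal P}\log\det S_k(P).\tag{4}$$

### 2.2. Determinant Clustering

#### 2.2.1. The Dissimilarity

For square matrices, the dissimilarity of a pair is
$$d(\{i,k\})=\log|\det(X_i-X_k)|.$$
For other shapes, it is defined on sets $T$ of $r+1$ indices. Let $b=p-(r-1)q$, and let $J$ consist of the first $b$ columns of $I_q$. For $k\in T$, list the other elements of $T$ as $i_0,\dots,i_{r-1}$ and form the $p\times p$ matrix
$$W_{T,k}=\big[X_{i_1}-X_{i_0},\ \dots,\ X_{i_{r-1}}-X_{i_0},\ (X_k-X_{i_0})J\big].$$
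Reordering $i_0,\dots,i_{r-1}$ multiplies it on the right by a matrix with determinant $\pm1$. We set
$$d(T)=\frac1{r+1}\sum_{k\in T}\log|\det W_{T,k}|.\tag{5}$$
For $q=1$ this is, up to a constant, the logarithm of the simplex volume used in Ref. [19].

#### 2.2.2. The Algorithm

Fix $\tau>0$. While at least $r+1$ indices are unassigned, repeat these steps.

1. Among sets of $r+1$ unassigned indices, find a set $T$ that minimizes $d(T)$. Let $T'$ consist of any $r$ of its elements.
2. Form a cluster from $T'$ and all other unassigned $k$ with $d(T'\cup\{k\})\le d(T)+\tau$.

Any leftover indices form one last cluster. The algorithm evaluates at most $n^{r+1}$ determinants. For square matrices, it takes $O(n^2p^3+n^2\log n)$ arithmetic operations.

### 2.3. Recovery Theory

**Theorem 1.** *Assume (1) and (A), and suppose that every cluster has at least $r+1$ members. For $\alpha\in(0,1)$, put*
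$$s=(r+1)m,\qquad \tau=3\log(n^{r+1}/\alpha)+3s\log(30sp^2).$$
*If $\Delta>2(2r-1)p\tau$, the algorithm returns the true partition with probability at least $1-\alpha$.*

For square matrix normal data, the condition holds when $\Delta\ge Cp\log(np/\alpha)$ for an absolute constant $C$.

For $D\ge0$, let $R(n,g,D)$ be the minimax probability of returning a wrong partition. The minimum is over all procedures. The maximum is over all matrix normal models with cluster sizes at least $g$ and $\Delta\ge D$.

**Theorem 2.** *The following lower bounds hold.*

*(a) If $n\ge2r$, then $R(n,r,D)\ge1/(4ep)$ for every $D$. If $n>2r$, then also*
$$R(n,r,D)\ge1-\frac{\log(2ep)}{\log\binom nr}.$$

*(b) If $q$ divides $p$ and $n>2r+2$, then*
$$R(n,r+1,D)\ge1-\sqrt2\,e^{D/q}\binom n{r+1}^{-1/2}.$$

*(c) If $p,g\ge2$, $n>2g$ and $D\le\lfloor p/2\rfloor/(16g)$, then $R(n,g,D)\ge1-2\binom ng^{-1/2}$. This remains true if $M_j=0$, $V_j=I_q$, the eigenvalues of $U_j$ lie in $[1/2,3/2]$, and each row of $U_j^{-1}$ has at most one nonzero off-diagonal entry.*

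**Corollary 1.** *(a) Fix $p\ge q$ and $n\ge\max(2r,g)$. Then $R(n,g,D)\to0$ as $D\to\infty$ if and only if $g\ge\lceil p/q\rceil+1$.*

*(b) For $p=q$ and $n\ge5$, the critical separation $D^*=\inf\{D:R(n,2,D)\le1/2\}$ satisfies*
$$p\log\frac{n-1}4\le D^*\le Cp\log(np).$$

**Proof.** Part (a) follows from Theorems 1 and 2(a), since $R$ is nonincreasing in $g$. For (b), Theorem 1 gives the upper bound, and Theorem 2(b) gives $1-R(n,2,D)\le2e^{D/p}/(n-1)$. ∎

The next theorem identifies the constant when all clusters are pairs.

**Theorem 3.** *Let $p=q$, $m=1$, $n\to\infty$ and $\log p=o(\log n)$. Fix $\varepsilon\in(0,1)$.*

*(a) Suppose that every cluster has exactly two members and $\Delta\ge(1+\varepsilon)p\log n$. The perfect matching that minimizes the sum of $\log|\det(X_i-X_k)|$ equals the true partition with probability tending to one, uniformly over such models.*

*(b) If also $p\to\infty$, the minimax error probability over models with exactly two members per cluster and $\Delta\ge(1-\varepsilon)p\log n$ tends to one.*

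*(c) For arbitrary cluster sizes of at least two, the algorithm of Section 2.2.2 with $\tau=(2+\varepsilon/3)\log n$ succeeds with probability tending to one if $\Delta\ge(4+\varepsilon)p\log n$.*

### 2.4. Determinants and Capacity

For a random $p\times p$ matrix $W$, define
$$\operatorname{cap}(W)=\inf_{P\in\mathcal P}\det\mathbb E[W^TPW],\qquad h(W)=\tfrac12\log\operatorname{cap}(W)-\tfrac p2.$$
The first quantity is the capacity [13] of the map $P\mapsto\mathbb E[W^TPW]$. The upper bounds rest on two facts. The first is that a single log-determinant estimates $h(W)$.

**Proposition 1.** *Let $W$ be a Gaussian $p\times p$ matrix with mean $M$ and covariance $\sum_{l=1}^sB_l\otimes A_l$, where $A_l,B_l$ are positive semidefinite. Suppose that $\operatorname{cap}(W)>0$.*

*(a) For every $t\ge0$,*
$$\mathbb P\{\log|\det W|\le h(W)-t\}\le11\{15p^2(2s+t)\}^se^{-t}.$$

*(b) If $M=0$, then $\mathbb E(\det W)^2\le(e\sqrt p)^se^{2h(W)}$.*

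The second is that combining different clusters raises the capacity. Call $T$ *pure* if it lies in one cluster, and *mixed* otherwise.

**Proposition 2.** *Assume (1) and (A). Every $W_{T,k}$ has positive capacity. There are numbers $h_1,\dots,h_G$ such that $h(W_{T,k})=h_j$ whenever $T$ lies in cluster $j$, while for mixed $T$,*
$$\frac1{r+1}\sum_{k\in T}h(W_{T,k})\ge\frac1{r+1}\sum_{i\in T}h_{z_i}+\frac{\Delta}{(2r-1)p}.$$

## 3. Examples

All matrices in this section are square.

**Scenario 1: Different means.** Suppose that two clusters share $U$ and $V$. Let $\sigma_1,\dots,\sigma_p$ be the singular values of $U^{-1/2}(M_1-M_2)V^{-1/2}$. Appendix B.3 shows that
$$\frac p4\Psi\le\Delta_{12}\le\frac p2\Psi,\qquad \Psi=\sum_{i=1}^p\log\Big(1+\frac{\sigma_i^2}{4p}\Big).\tag{6}$$
If every $\sigma_i^2\le4p$, then $\Delta_{12}$ lies between $1/24$ and $1/8$ of the squared Mahalanobis distance. Larger singular values count only logarithmically.

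With identity covariances, squared distances of order $p\sqrt{\log n}+\log n$ suffice for exact recovery [9]. By (6), separation of that order suffices too. Corollary 1 therefore shows that unknown cluster-specific covariances have a real cost, which is only logarithmic.

**Scenario 2: Different row covariances.** Suppose that two clusters share $V$, and that $Q=U_1^{-1/2}U_2U_1^{-1/2}$ has eigenvalues in $[1/2,2]$. By (3), $\Delta_{12}\ge cp\|Q-I\|_F^2$ for an absolute constant $c>0$. It is therefore enough that $\|Q-I\|_F^2$ exceed a constant multiple of $\log(np)$.

In comparison, the whitened sample row covariance of two observations has mean squared Frobenius error $(p+1)/2$, even when $M$ and $V$ are known. For large $p$ and moderate $n$, the clusters can be recovered when their difference is far below this estimation error.

**Scenario 3: Nonseparable covariances.** Adding white pixel noise gives $\Sigma_j=V_j\otimes U_j+\sigma_j^2I$, which satisfies (1) with $m=2$. Theorem 1 again asks for separation of order $p\log(np)$. For $m>1$, however, $\Delta_{jk}$ vanishes when two different laws share a best matrix normal approximation, and the theorem does not cover such pairs.

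## 4. Conclusions

Square matrix normal data can be clustered exactly with two observations per cluster, although the likelihood of such a cluster does not determine its covariances. The required separation has order $p\log n$ when $p$ is at most polynomial in $n$. For clusters of bounded size, sparse precision matrices can lower this worst-case requirement by at most a logarithmic factor.

Three gaps remain. When $\log p$ is much larger than $\log n$, the bounds in Corollary 1(b) differ by a factor of order $\log p/\log n$. For unrestricted cluster sizes in the regime of Theorem 3, the leading constant is only known to lie between one and four. For rectangular matrices, our separation is optimal up to logarithms when the aspect ratio is bounded, but we do not claim optimal dependence on that ratio.

The results are theoretical, and the explicit constants are conservative. Real images with constant rows or columns violate the nonsingularity assumption and would need preprocessing.

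## Appendix A. Comparison of Guarantees

| Work | Covariances | Main restrictions | Conclusion |
|---|---|---|---|
| Ref. [3] | Separable, cluster-specific | Fixed dimension, $n\to\infty$ | Limit laws of estimators |
| Ref. [4] | Separable, common | Sparse discriminant, large clusters | Minimax excess error |
| Ref. [5] | Separable, cluster-specific | Low-rank means, good initial value | Parameter error bounds |
| Ref. [9] | Spherical, common | Balanced clusters | Optimal separation |
| Theorem 1 with $p=q$ | Form (1), cluster-specific | Cluster sizes at least two, bounded $m$ | Exact recovery at order $p\log(np)$ |

## Appendix B. Proofs of the Auxiliary Results

### Appendix B.1. Proof of Proposition 1

**Normalization for part (a).** Choose $P_0\in\mathcal P$ such that $S_0=\mathbb E[W^TP_0W]$ satisfies $\det S_0\le2\operatorname{cap}(W)$. Replacing $W$ by $P_0^{1/2}WS_0^{-1/2}$ divides both $(\det W)^2$ and the capacity by $\det S_0$. We may thus assume that
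$$\mathbb E[W^TW]=I,\qquad \operatorname{cap}(W)\ge\tfrac12.$$
Rescale the factors so that $\operatorname{tr}B_l=1$, writing any zero term with $A_l=0$. We have
$$\mathbb E[W^TPW]=M^TPM+\sum_l\operatorname{tr}(A_lP)B_l,$$
so $\operatorname{tr}A_l\le p$. Write $h=h(W)$.

**An integral bound.** Define
$$\Phi(\rho)=(2\pi)^{-p/2}\int_{\|x\|\le\rho}\mathbb E\,e^{-\|W^Tx\|^2/2}\,dx.$$
We claim that
$$\Phi(\rho)\le\sqrt e\,e^{-h}\{1+2p\log(1+sp\rho^2)\}^s.\tag{A1}$$

The vector $W^Tx$ is Gaussian, so the integrand equals
$$(\det H_x)^{-1/2}\exp(-\tfrac12x^TMH_x^{-1}M^Tx),\qquad H_x=I+\sum_l(x^TA_lx)B_l.$$
Put $\lambda=1+1/p$. Divide the ball into cells indexed by nonnegative integers $k_1,\dots,k_s$, according to
$$\lambda^{k_l}\le1+s\,x^TA_lx<\lambda^{k_l+1},\qquad l=1,\dots,s.$$
Since $\log\lambda\ge1/(2p)$, at most $\{1+2p\log(1+sp\rho^2)\}^s$ cells are nonempty.

Fix a cell $\mathcal C$ of positive volume, and set
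$$H=\Big(I-\frac1s\sum_lB_l\Big)+\frac1s\sum_l\lambda^{k_l+1}B_l.$$
The first term is positive semidefinite, so $H/\lambda\preceq H_x\preceq H$ on $\mathcal C$. With $K=MH^{-1}M^T$, the integrand is therefore at most $\sqrt e\,(\det H)^{-1/2}e^{-x^TKx/2}$.

Let $\nu$ be the probability density on $\mathcal C$ proportional to $e^{-x^TKx/2}$, and let $P=\mathbb E_\nu[xx^T]\succ0$. The centered Gaussian maximizes differential entropy for a given second moment. Hence
$$\log\int_{\mathcal C}e^{-x^TKx/2}dx=\operatorname{Ent}(\nu)-\tfrac12\operatorname{tr}(KP)\le\tfrac12\log\det(2\pi eP)-\tfrac12\operatorname{tr}(KP).$$
Also $H\succeq\mathbb E_\nu H_x\succeq\sum_l\operatorname{tr}(A_lP)B_l$. Using $\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, we get
$$\det(H)\,e^{\operatorname{tr}(KP)}\ge\det(H+M^TPM)\ge\det\mathbb E[W^TPW]\ge\operatorname{cap}(W)\det P.$$
Each cell thus contributes at most $\sqrt e\,e^{p/2}\operatorname{cap}(W)^{-1/2}=\sqrt e\,e^{-h}$. This proves (A1).

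**The lower tail.** If $W$ is singular, the integral of $e^{-\|W^Tx\|^2/2}$ over the ball grows at least linearly in $\rho$. Fatou's lemma and (A1) therefore show that $\det W\ne0$ almost surely.

For $w\ge0$, let $\mathcal E_w=\{h-w-1<\log|\det W|\le h-w\}$. By Markov's inequality, $\|W\|_F^2\le pe^w$ except with probability at most $e^{-w}$. Suppose that this bound and $\mathcal E_w$ both hold.

By the arithmetic–geometric mean inequality, the $p-1$ largest squared singular values of $W$ have product at most $e^{1+w(p-1)}$. Since $(\det W)^2\ge\frac12e^{-p-2w-2}$, the smallest singular value satisfies
$$\sigma_{\min}^{-2}\le2e^{p+3+w(p+1)}.$$
Take $\rho^2=4pe^{p+3+w(p+1)}$. By Markov's inequality, the law $N(0,(WW^T)^{-1})$ gives the ball of radius $\rho$ mass at least $1/2$. Consequently,
$$e^{w-h}\le|\det W|^{-1}\le2(2\pi)^{-p/2}\int_{\|x\|\le\rho}e^{-\|W^Tx\|^2/2}dx.$$

For this radius, $1+2p\log(1+sp\rho^2)\le15p^2(s+w)$. Taking expectations and using (A1),
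$$\mathbb P(\mathcal E_w)\le e^{-w}+2e^{h-w}\Phi(\rho)\le4e^{-w}\{15p^2(s+w)\}^s.$$
Sum over $w=t+j$ for $j=0,1,\dots$. Since $(s+t+j)^s\le(2s+t)^se^{j/2}$ and $4/(1-e^{-1/2})<11$, part (a) follows.

**Part (b).** Discard zero terms. We can write $W=\mathcal A\mathcal Z\mathcal B^T$, where
$$\mathcal A=[A_1^{1/2},\dots,A_s^{1/2}],\qquad \mathcal B=[B_1^{1/2},\dots,B_s^{1/2}],$$
and $\mathcal Z$ is block diagonal with $s$ independent standard Gaussian $p\times p$ blocks.

Expand $\det W$ by the Cauchy–Binet formula. A $p\times p$ minor of $\mathcal Z$ vanishes unless it takes the same number $k_l$ of rows and columns from each block $l$. In that case its second moment is $\prod_lk_l!$. Distinct minors are orthogonal, because they contain distinct multilinear monomials. Hence
$$\mathbb E(\det W)^2=\sum_{k_1+\dots+k_s=p}a_kb_k\prod_lk_l!,$$
where $a_k,b_k\ge0$ are the coefficients of $x^k=\prod_lx_l^{k_l}$ in $\det(\sum_lx_lA_l)$ and $\det(\sum_lx_lB_l)$.

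Fix $P\in\mathcal P$ and take $x_l=\operatorname{tr}(A_lP)>0$. With $0^0=1$,
$$a_k\prod_l\Big(\frac{k_l}{x_l}\Big)^{k_l}\le\det\Big(P\sum_l\frac{k_l}{x_l}A_l\Big)\le\Big(\frac1p\sum_lk_l\Big)^p=1.$$
Stirling's bound gives $\prod_lk_l!/k_l^{k_l}\le(e\sqrt p)^se^{-p}$. Therefore
$$\mathbb E(\det W)^2\le(e\sqrt p)^se^{-p}\sum_kb_kx^k=(e\sqrt p)^se^{-p}\det\mathbb E[W^TPW].$$
Taking the infimum over $P$ proves (b). ∎

### Appendix B.2. Proof of Proposition 2

Relabel $T$ as $\{0,\dots,r\}$ with $k=r$, and write $W=W_{T,k}$. Fix $P\in\mathcal P$ and put
$$S_i=S_{z_i}(P),\qquad \phi_i=\log\det(J^TS_iJ),\qquad \psi_i=\log\det S_i-\phi_i.$$
Let $\phi_i^*$ and $\psi_i^*$ be their infima over $P$. These depend only on the cluster of $i$.

Under (A), both infima are finite and are approached along a common sequence. Indeed, if $m=1$, then $S_i=\operatorname{tr}(PU_{z_i})V_{z_i}$, and both are attained at $P\propto U_{z_i}^{-1}$. If $q$ divides $p$, then $\psi_i=0$ and $S_i\succeq p\lambda_{\min}(\Sigma_{z_i})I$. In particular, $\inf_P\log\det S_i=\phi_i^*+\psi_i^*$.

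**The covariance part.** Let $\bar W=\mathbb EW$. Then $\mathbb E[W^TPW]=\Gamma+\bar W^TP\bar W$, where
$$\Gamma=\operatorname{diag}(S_1,\dots,S_{r-1},J^TS_rJ)+[I,\dots,I,J]^TS_0[I,\dots,I,J].$$
Put $c=b\log(r+1)+(q-b)\log r$ and
$$\gamma=\log\det\frac{S_0+S_1}2-\frac12\log\det(S_0S_1).$$
We claim that
$$\log\det\Gamma\ge c+\frac r{r+1}\sum_{i\le r}\phi_i+\frac{r-1}r\sum_{i<r}\psi_i+\frac{2\gamma}{r+1},\tag{A2}$$
with equality if all $S_i$ coincide. For $r=1$ this is an identity, so let $r\ge2$.

The matrix determinant lemma gives
$$\det\Gamma=\det(\Omega)\det(J^TS_rJ)\prod_{i<r}\det S_i,\qquad \Omega=\sum_{i<r}S_i^{-1}+J(J^TS_rJ)^{-1}J^T.$$
Partition a positive definite $q\times q$ matrix $K$ after its first $b$ coordinates. Write $K^{(1)}=K_{11}-K_{12}K_{22}^{-1}K_{21}$ and $K^{(2)}=K_{22}$, with empty determinants equal to one. Then $\det K=\det K^{(1)}\det K^{(2)}$, and the Schur complement $K^{(1)}$ is superadditive in $K$. For $K=S_i^{-1}$, the two log-determinants are $-\phi_i$ and $-\psi_i$.

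Now take $K=\frac12(S_0^{-1}+S_1^{-1})$, and define
$$\gamma_1=\log\det K^{(1)}+\tfrac12(\phi_0+\phi_1),\qquad \gamma_2=\log\det K^{(2)}+\tfrac12(\psi_0+\psi_1).$$
Both are nonnegative, by superadditivity and the concavity of $\log\det$, and their sum is $\gamma$. Write the first two summands of $\Omega$ as $K+K$. The same two properties give
$$\log\det\Omega^{(1)}\ge b\log(r+1)+\frac{2\gamma_1-\sum_{i\le r}\phi_i}{r+1},\qquad \log\det\Omega^{(2)}\ge(q-b)\log r+\frac{2\gamma_2-\sum_{i<r}\psi_i}{r}.$$
Both are equalities if all $S_i$ coincide. Adding them proves (A2).

If $T$ lies in cluster $j$, then $\bar W=0$. The equality case of (A2) yields
$$h(W)=h_j:=\tfrac12\{c-p+r\phi_i^*+(r-1)\psi_i^*\},\qquad z_i=j.$$

**The mean part.** Let $\delta=M_{z_1}-M_{z_0}$, the first block of $\bar W$. The leading block of $\Gamma$ is $S_0+S_1$, so $\bar W\Gamma^{-1}\bar W^T\succeq\delta(S_0+S_1)^{-1}\delta^T$. Hence
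$$\log\det\mathbb E[W^TPW]-\log\det\Gamma\ge\log\det(S_0+S_1+\delta^TP\delta)-\log\det(S_0+S_1)\ge0.\tag{A3}$$

**Combining the parts.** In (A2), write each $\phi_i$ and $\psi_i$ as its infimum plus a nonnegative excess. Keep the excesses for $i=0,1$ with coefficient $1/(r+1)$, and discard the rest. This is allowed because $(r-1)/r\ge1/(r+1)$ for $r\ge2$, while $\psi_i=0$ for $r=1$. Keep also the fraction $2/(r+1)$ of the gain in (A3).

Together with the term in $\gamma$, the retained gains equal
$$\frac2{r+1}\Big\{\log\det\frac{S_0+S_1+\delta^TP\delta}2-\frac12\sum_{i=0,1}(\phi_i^*+\psi_i^*)\Big\}.$$
By (4), this is at least $4\Delta_{z_0z_1}/\{(r+1)p\}$. Taking the infimum over $P$ gives
$$2h(W_{T,k})\ge c-p+\frac r{r+1}\sum_{i\in T}\phi_i^*+\frac{r-1}r\sum_{i\in T\setminus\{k\}}\psi_i^*+\frac{4\Delta_{z_0z_1}}{(r+1)p}.$$
In particular, the capacity is positive.

Average over $k\in T$. The terms other than the last average to $2\sum_{i\in T}h_{z_i}/(r+1)$, which finishes the case $r=1$. If $r\ge2$ and $T$ is mixed, then $T\setminus\{k\}$ is mixed for at least $r$ choices of $k$. For each such choice, order its elements so that $z_0\ne z_1$. The average gain in $h$ is then at least
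$$\frac{2r\Delta}{(r+1)^2p}\ge\frac{\Delta}{(2r-1)p}.\qquad∎$$

### Appendix B.3. Proof of Equation (6)

The separation is invariant under whitening, so take $U=V=I$. Put $Y=\delta\delta^T/(4p)$. Substituting $Q=pP/\operatorname{tr}P$ in (4) gives
$$\frac2p\Delta_{12}=\inf_{Q\succ0,\ \operatorname{tr}Q=p}\log\det(Q^{-1}+Y).$$
The choice $Q=I$ proves the upper bound.

For the lower bound, let $N=(I+Y)^{-1}$, with eigenvalues $\nu_i\in(0,1]$. The operator Jensen inequality for the logarithm gives
$$\log\det(Q^{-1}+Y)=\Psi+\log\det(N^{1/2}Q^{-1}N^{1/2}+I-N)\ge\Psi-\operatorname{tr}(N\log Q).$$
Klein's inequality states that $\operatorname{tr}(N\log N-N\log Q)\ge\operatorname{tr}(N-Q)$. The right side above is therefore at least $\sum_i\{(1+\nu_i)\log(1/\nu_i)-(1-\nu_i)\}$. Since $(1+\nu)\log(1/\nu)\ge2(1-\nu)$ on $(0,1]$, this sum is at least $\Psi/2$. ∎

## Appendix C. Proofs of the Theorems

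### Appendix C.1. Proof of Theorem 1

Let $t_1+t_2=\tau$. Consider the event on which
$$\log|\det W_{T,k}|\ge h(W_{T,k})-t_1\ \text{ for all }(T,k),\qquad \log|\det W_{T,k}|\le h(W_{T,k})+t_2\ \text{ whenever }T\text{ is pure}.\tag{A4}$$
We first show that the algorithm succeeds on this event.

Suppose that the unassigned indices form a union of true clusters, and let $h_*$ be the least $h_j$ among those clusters. Each has at least $r+1$ members, so the selected set $T$ satisfies $d(T)\le h_*+t_2$. By Proposition 2, every mixed set $\tilde T$ of unassigned indices satisfies
$$d(\tilde T)\ge h_*+\frac{\Delta}{(2r-1)p}-t_1>h_*+2\tau-t_1\ge d(T)+\tau.$$
Thus $T$ lies in one cluster $j$, and no index outside that cluster is added. For any $k\notin T'$ in cluster $j$,
$$d(T'\cup\{k\})\le h_j+t_2\le d(T)+\tau.$$
The algorithm therefore removes exactly cluster $j$. Induction gives the whole partition.

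It remains to bound the probability of (A4). Each $W_{T,k}$ is a sum of $r+1$ independent observations, each multiplied on the right by a fixed matrix. Its covariance is thus a sum of $s=(r+1)m$ Kronecker products of positive semidefinite matrices. Put
$$\Lambda=\log(n^{r+1}/\alpha),\qquad t_1=2\Lambda+2\log22+2s\log(30sp^2),\qquad t_2=\tau-t_1.$$
By Proposition 1(a), each lower bound in (A4) fails with probability at most
$$11(30sp^2)^se^{-t_1/2}=\tfrac12e^{-\Lambda}.$$
By Proposition 1(b), Markov's inequality and $s\ge2$, each upper bound fails with probability at most
$$(e\sqrt p)^se^{-2t_2}\le22^4(e/3600)^2e^{-2\Lambda}\le\tfrac12e^{-\Lambda}.$$
There are at most $n^{r+1}$ pairs $(T,k)$, so (A4) fails with probability at most $\alpha$. ∎

### Appendix C.2. Proof of Theorem 2

We use the second-moment method, as developed for spiked covariance models in Ref. [20]. Let $\mathbb P_0$ be the law of $n$ independent standard Gaussian matrices.

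Consider $\mathcal N$ distinct partitions $\pi$, each with a prior on the parameters. Suppose that their likelihood ratios with respect to $\mathbb P_0$ satisfy $\mathbb E_0L_\pi^2\le K$. Two applications of the Cauchy–Schwarz inequality show that every procedure $\hat\pi$ has
$$\frac1{\mathcal N}\sum_\pi\mathbb P_\pi(\hat\pi=\pi)\le\frac1{\mathcal N}\sum_\pi\sqrt{K\,\mathbb P_0(\hat\pi=\pi)}\le\sqrt{K/\mathcal N}.\tag{A5}$$
Next suppose that $N$ columns are independent $N(0,U)$ given a random $U$ with $0\prec U\prec2I$. Gaussian integration shows that their likelihood ratio satisfies
$$\mathbb E_0L^2=\mathbb E\det\{I-(U-I)(U'-I)\}^{-N/2},\tag{A6}$$
where $U'$ is an independent copy of $U$.

**A hidden cluster.** Fix $\eta\in(0,1)$ and put $\beta=1-\eta^2$. Give a set of $g$ observations the law
$$N_{p,q}(uv^T,\ I-\beta uu^T,\ I_q),\tag{A7}$$
where $u$ is uniform on the unit sphere and $v\sim N(0,\beta I_q/g)$ is independent of $u$. All other observations are standard Gaussian and form one cluster. By (3),
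$$\Delta\ge\frac q2\log\frac{1+\eta^2}{2\eta}\ge\frac q2\log\frac1{2\eta}.$$
For parts (a) and (b), take $\eta=\frac12e^{-2D/q}$, so that $\Delta\ge D$.

Transform the $g$ observations orthogonally into their normalized sum and $g-1$ contrasts. Given $u$, the columns of the normalized sum are independent centered Gaussians with covariance $\beta uu^T+(I-\beta uu^T)=I$. The sum is therefore standard Gaussian and independent of the contrasts. The likelihood ratio depends only on the contrasts, which consist of $N=(g-1)q$ columns that are independent $N(0,I-\beta uu^T)$ given $u$.

**Part (a).** Take $g=r$, so that $N\le p-1$. We show that the Kullback–Leibler divergence from $\mathbb P_0$ is at most $1+\log p$.

Let $Z$ be independent standard Gaussian noise. The map $Y\mapsto\sqrt\beta\,Y+\sqrt{1-\beta}\,Z$ preserves the null law and sends the contrasts at $\beta=1$ to those at $\beta$. By data processing, it suffices to treat $\beta=1$.

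Given the first $i<N$ columns, rotational invariance makes $u$ uniform on the unit sphere of their orthogonal complement. This complement has dimension $j+1$, where $j=p-i-1\ge1$. Within it, the next column has uniform direction and length $\chi_j$, compared with $\chi_{j+1}$ under the null. Its remaining component is independent and standard Gaussian under both laws.

The ratio of the $\chi_{j+1}$ density to the $\chi_j$ density is $x/\mathbb E\chi_j$. Writing $\psi_0$ for the digamma function,
$$\mathrm{KL}(\chi_j\|\chi_{j+1})=\log\mathbb E\chi_j-\mathbb E\log\chi_j\le\tfrac12\{\log(j/2)-\psi_0(j/2)\}\le1/j.$$
The chain rule bounds the total divergence by $\kappa=1+\log p$.

The Bretagnolle–Huber inequality [21] says that a test between two laws with divergence at most $\kappa$ has maximum error at least $e^{-\kappa}/4$. Apply it to this construction and the one-cluster model to get the first bound.

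Fano's inequality [21] gives average error at least $1-(\kappa+\log2)/\log\mathcal N$ among $\mathcal N$ laws within divergence $\kappa$ of a common law. When $n>2r$, the $\binom nr$ choices of the hidden set give distinct partitions. This proves the second bound.

**Part (b).** Take $g=r+1$, so that $N=p$. With $\omega=u^Tu'$, (A6) gives
$$\mathbb E_0L^2=\mathbb E(1-\beta^2\omega^2)^{-p/2}=(1-\beta^2)^{-1/2}\le1/\eta.\tag{A8}$$
The middle equality is immediate for $p=1$. For $p\ge2$, the variable $y=\omega/\sqrt{1-\omega^2}$ has density proportional to $(1+y^2)^{-p/2}$. The expectation is therefore
$$\frac{\int_{\mathbb R}\{1+(1-\beta^2)y^2\}^{-p/2}dy}{\int_{\mathbb R}(1+y^2)^{-p/2}dy}=(1-\beta^2)^{-1/2}.$$
Now apply (A5) with $K=2e^{2D/q}$ and $\mathcal N=\binom n{r+1}$.

**Part (c).** Put $N=gq$ and $a=(2N)^{-1/2}\le1/2$. Give the hidden cluster mean zero, column covariance $I_q$ and row covariance
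$$U=I+a\begin{pmatrix}0&\Pi\\ \Pi^T&0\end{pmatrix},$$
where $\Pi$ is a uniform permutation matrix of order $\lfloor p/2\rfloor$. If $p$ is odd, add one independent coordinate with variance one. The matrix $U$ has the stated eigenvalues and sparsity. By (3),
$$\Delta\ge\frac q2\lfloor p/2\rfloor\Big\{\log\Big(1-\frac{a^2}4\Big)-\frac12\log(1-a^2)\Big\}\ge\frac{qa^2}8\lfloor p/2\rfloor=\frac{\lfloor p/2\rfloor}{16g}.$$

Let $c_k$ be the number of $k$-cycles of a uniform permutation. By (A6), $\mathbb E_0L^2=\mathbb E\prod_kx_k^{c_k}$, where
$$1\le x_k=(1-a^{2k})^{-N}\le1+2Na^{2k}.$$
Counting disjoint cycles gives $\mathbb E\prod_k\binom{c_k}{j_k}\le\prod_k(k^{j_k}j_k!)^{-1}$. Expanding in powers of $x_k-1$ then yields
$$\mathbb E_0L^2\le\exp\Big(\sum_k\frac{x_k-1}k\Big)\le\exp\Big(\frac{2Na^2}{1-a^2}\Big)\le e^{4/3}<4.$$
Apply (A5) with $\mathcal N=\binom ng$. ∎

### Appendix C.3. Proof of Theorem 3

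Write $\xi_{ik}=\log|\det(X_i-X_k)|-\frac12(h_{z_i}+h_{z_k})$.

For a pure pair, $e^{2\xi_{ik}}$ has the law of $(e/p)^p(\det Z)^2$, where $Z$ is standard Gaussian. Here $(\det Z)^2$ is a product of independent $\chi_1^2,\dots,\chi_p^2$ variables. For each fixed positive integer $l$,
$$\mathbb Ee^{2l\xi_{ik}}=\prod_{j=0}^{l-1}\Big\{(e/p)^p\,p!\binom{p+2j}{2j}\Big\}\le(e\sqrt p)^l(p+1)^{l^2}=n^{o(1)}.$$
Choose $l>6/\varepsilon$. Markov's inequality and a union bound show that, with probability tending to one,
$$\xi_{ik}\le\frac\varepsilon6\log n\quad\text{for all pure pairs}.\tag{A9}$$

**Part (a).** We use a union bound over cycles, as in Gaussian database alignment [22]. Choose $a\in(0,1)$ with $a(1+5\varepsilon/6)>1$. For a mixed pair, integrate the tail in Proposition 1(a) with $s=2$ and apply Proposition 2. This gives
$$\mathbb Ee^{-a\xi_{ik}}\le C_ap^4n^{-a(1+\varepsilon)},$$
where $C_a$ depends only on $a$.

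Suppose that another perfect matching weighs no more than the true one. Their symmetric difference then contains an alternating cycle with $j\ge2$ true pairs and $j$ mixed pairs, in which the mixed pairs weigh no more than the true pairs. The terms $h_{z_i}$ cancel around this cycle. On (A9), its mixed pairs therefore satisfy $\sum\xi_{ik}\le j(\varepsilon/6)\log n$.

These mixed pairs are disjoint, so their weights are independent. There are at most $n^j$ such cycles. By Markov's inequality, the probability that any of them satisfies the last bound is at most
$$\sum_{j\ge2}\big\{C_ap^4n^{1-a(1+5\varepsilon/6)}\big\}^j\longrightarrow0.$$

**Part (b).** Choose a perfect matching uniformly. Give its pairs independent parameters from (A7), with $g=2$ and $\eta=\frac12n^{-(1-\varepsilon/2)}$.

For two clusters with directions $u,u'$ and $\omega=u^Tu'$, the average of their row covariances has determinant at least $(1-\omega^2)/4$. By (3), their separation is at least $p\log\{\sqrt{1-\omega^2}/(2\eta)\}$. This is at least $(1-\varepsilon)p\log n$ unless $1-\omega^2<n^{-\varepsilon}$.

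The variable $1-\omega^2$ is $\mathrm{Beta}((p-1)/2,1/2)$, so $\mathbb P(1-\omega^2\le x)\le x^{(p-1)/2}$. The required separation therefore fails for some two clusters with probability at most $n^{2-\varepsilon(p-1)/2}\to0$.

There are at least $(n/2)!\ge\{n/(2e)\}^{n/2}$ perfect matchings. By (A8) and independence, each has $\mathbb E_0L^2\le\eta^{-n/2}$. Hence (A5) bounds the average success probability by
$$(4e\,n^{-\varepsilon/2})^{n/4}\longrightarrow0.$$
Conditioning the prior on the required separation preserves this limit.

**Part (c).** Use (A4) with $t_1=(2+\varepsilon/6)\log n$ and $t_2=(\varepsilon/6)\log n$. By Proposition 1(a) and (A9), this event has probability tending to one. Since $\Delta>2p\tau$, the deterministic argument of Appendix C.1 applies. ∎

## References

1. Viroli, C. Finite mixtures of matrix normal distributions for classifying three-way data. *Stat. Comput.* **2011**, *21*, 511–522.
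2. Gao, X.; Shen, W.; Zhang, L.; Hu, J.; Fortin, N.; Frostig, R.; Ombao, H. Regularized matrix data clustering and its application to image analysis. *Biometrics* **2021**, *77*, 890–902.
3. Heo, J.; Baek, J. A penalized matrix normal mixture model for clustering matrix data. *Entropy* **2021**, *23*, 1249.
4. Mai, Q.; Zhang, X.; Pan, Y.; Deng, K. A doubly-enhanced EM algorithm for model-based tensor clustering. arXiv:2012.10032.
5. Cai, B.; Zhang, J.; Sun, W.W. Jointly modeling and clustering tensors in high dimensions. arXiv:2104.07773.
6. Chen, X.; Zhang, A.Y. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.
7. Davis, D.; Díaz, M.; Wang, K. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
8. Johndrow, J.E.; Lum, K.; Dunson, D.B. Theoretical limits of record linkage and microclustering. arXiv:1703.04955.
9. Even, B.; Giraud, C.; Verzelen, N. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
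10. Derksen, H.; Makam, V. Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* **2021**, *5*, 338–365.
11. Franks, C.; Oliveira, R.; Ramachandran, A.; Walter, M. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Stat.* **2026**, *54*, 93–119.
12. He, H.; Cheng, G. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
13. Gurvits, L. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.* **2004**, *69*, 448–484.
14. Barvinok, A. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Struct. Algorithms* **1999**, *14*, 29–61.
15. Rudelson, M.; Zeitouni, O. Singular values of Gaussian matrices and permanent estimators. arXiv:1301.6268.
16. Barvinok, A. Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* **1996**, *21*, 65–84.
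17. Anari, N.; Charikar, M.; Shiragur, K.; Sidford, A. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425.
18. Sibson, R. Information radius. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1969**, *14*, 149–160.
19. Oja, H. Descriptive statistics for multivariate distributions. *Stat. Probab. Lett.* **1983**, *1*, 327–332.
20. Perry, A.; Wein, A.S.; Bandeira, A.S.; Moitra, A. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Stat.* **2018**, *46*, 2416–2451.
21. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009; Chapter 2.
22. Dai, O.E.; Cullina, D.; Kiyavash, N. Database alignment with Gaussian features. In Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics, 2019.
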